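# Estimating multivariate spatial effects with signatures and no smoothness: a sharp threshold under finite-range dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multivariate spatial autoregression whose covariates are $P$-dimensional paths and whose regression function is only assumed to be bounded and measurable. The paths have a common unknown law and a known dependency graph of bounded degree. The spatial weights satisfy stability and identification conditions.

From signatures truncated at order $m$ we construct an estimator of the whole matrix of spatial effects. Its error is of order $n^{-1/2}+\tau_m$ whenever the number of signature coefficients is a small fraction of $n$. The coefficient $\tau_m$ does not involve the regression function. It measures how well the signature of a path captures what that path says about a neighbouring one.

Suppose that $\tau_m\le\theta^m$ and that the weights are sparse with rows of equal norm, as for nearest neighbours. Then uniform estimation at rate $n^{-1/2}$ is possible if and only if $P\theta^2\le1$. Beyond this threshold the minimax rate is $n^{-\log(1/\theta)/\log P}$, up to a logarithmic factor. For $P\theta^2<1$, Gaussian errors and a fixed regression function that signatures approximate in mean square, however slowly, the estimator is asymptotically normal and efficient.

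**Keywords:** Functional data, Minimax rate, Multivariate regression, Signature, Spatial regression

## 1 Introduction

Responses recorded at nearby sites may be similar because they act on each other, or because they are driven by similar covariates. Spatial autoregressive models aim to separate these two explanations. The separation depends on the regression function, since a misspecified one can create spurious spatial effects (McMillen, 2003). This is a serious concern when the covariates are curves, for which a correct functional form is rarely available.

Signatures (Chen, 1957) describe a curve by its iterated integrals, and their linear combinations approximate continuous functionals on compact sets. Fermanian (2022) used them for functional regression. Frévent (2023) introduced them into spatial autoregression as an alternative to the functional linear model of Ahmed et al. (2022). Building on the multivariate models of Yang and Lee (2017) and Zhu et al. (2020), Frévent and Dabo (2024) considered

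$$Y=WYR^*+f(X)+\varepsilon,$$

with $f$ linear in a truncated signature. The main attraction of their model is the matrix $R^*$, which contains the cross-variable spatial effects. Their theorem, however, concerns the truncation order and not $R^*$, and it assumes that a finite true order exists. They also fit by least squares, which is in general inconsistent for spatial effects when neighbourhoods are bounded (Ord, 1975).

The root-$n$ results that we know of require a good approximation of $f$. Su and Jin (2010) treat smooth functions of finite-dimensional covariates. Frévent (2023) treats a scalar response with either a finite true order or a negligible truncation remainder. Geniaux (2026) assumes that a fixed spline basis represents $f$. Learning rates for signature regression (Horvath et al., 2026; Bayer and Kellermann, 2026) also rest on regularity of the target. The approximation property that motivates signatures comes with no rate at all.

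This paper determines when $R^*$ can be estimated without any such regularity. We assume that $f$ is bounded, that the curves are identically distributed with finite-range dependence, and that the weights are stable and identifying. The error is then controlled by a coefficient $\tau_m$ of the covariate field alone (Theorem 1). For geometric decay $\tau_m\le\theta^m$ and nearest-neighbour-type weights, the parametric rate is attainable uniformly exactly when $P\theta^2\le1$ (Theorem 2). Strictly below the threshold and with Gaussian errors, efficiency needs only that signatures approximate $f$ in mean square (Theorem 3).

The closest idea comes from the partially linear model with independent data. There the bias of a series estimator is the product of two approximation errors, so a smooth treatment regression compensates for a rough outcome regression (Donald and Newey, 1994; Cattaneo et al., 2018). This product is unavoidable in general (Hu and Simchi-Levi, 2026). The argument does not transfer directly. Through spatial feedback, $\mathbb E[(WY)_i\mid X_i]$ contains a multiple of $f(X_i)$ and is as rough as $f$. We show that the Jacobian of the Gaussian likelihood cancels exactly this part, even when $f$ is not estimated consistently.

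Section 2 recalls the facts on signatures that we use. Section 3 gives the model, the estimator and the guarantees. Section 4 treats Gaussian curves, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Signature of a path

Let $P\ge2$. For a continuous path $X:[0,1]\to\mathbb R^P$ of bounded variation, set

$$S^{(i_1,\dots,i_r)}(X)=\int_{t_1<\dots<t_r}dX^{(i_1)}_{t_1}\cdots dX^{(i_r)}_{t_r}.$$

**Definition 1.** The truncated signature $\widetilde S^m(X)$ is the row vector formed by $1$ and all coefficients of order $r\le m$. Its length is $k=1+P+\dots+P^m$. A *functional of order $m$* is a linear combination of its entries.

We use two classical facts (Reutenauer, 1993; Friz and Victoir, 2010, Chapter 7).

**(S1) Shuffle identity.** The product of functionals of orders $m$ and $m'$ is a functional of order $m+m'$.

**(S2) Chen–Chow theorem.** Over piecewise linear paths, the logarithm of the signature truncated at order $m$ takes every value in the free step-$m$ nilpotent Lie algebra on $P$ generators.

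By (S1), the coordinates of this logarithm are functionals of order $m$. Those of degree one are the increments $S^{(1)},\dots,S^{(P)}$. By Witt's formula, at least $P^m/(2m)$ coordinates have degree $m$ when $m\ge4$.

All covariate paths below start at $0$ and are time-augmented, that is, $X^{(P)}(t)=t$.

## 3 The multivariate spatial model with an unspecified regression function

Vectors attached to sites are rows. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathrm{Id}$ for the identity.

### 3.1 The model

We observe paths $X_1,\dots,X_n$ and a response $Y\in\mathbb R^{n\times Q}$ satisfying

$$Y=WYR^*+F+\varepsilon,\qquad F_i=f(X_i).\tag{1}$$

The weight matrix $W$ is known and has zero diagonal. The matrix $R^*$ belongs to a known compact set $\mathcal R\subset\mathcal M_Q([-1,1])$. The rows $\varepsilon_i$ are i.i.d., centred, with covariance $\Sigma$, and independent of the paths. The paths have a common law $\mu$. The function $f$, the error law and the joint law of the paths are unknown.

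Let $V_m$ be the space of functionals of order $m$ that belong to $L^2(\mu)$, and let $\pi_m$ be the orthogonal projection onto $V_m$. For $i\ne j$, put

$$T_{ij}\varphi(x)=\mathbb E[\varphi(X_j)\mid X_i=x].$$

These operators act coordinatewise on vector-valued functions.

**Definition 2.** The *residual dependence at order $m$* is

$$\tau_m=\max_{i\ne j}\ \sup_{\|\varphi\|_\infty\le1}\|T_{ij}\varphi-\pi_mT_{ij}\varphi\|_{L^2(\mu)}\in[0,1].$$

Neighbouring curves can be strongly dependent while $\tau_m$ is small. It suffices that the first $m$ levels of the signature carry most of the dependence.

We also assume:

**$(\mathcal H_D)$** There is a known graph $\mathcal G$ on the sites, with degrees at most $D$ for some $D\ge2$, such that the families of paths indexed by two disjoint sets of sites are independent whenever no edge joins these sets.

Distances between sites always refer to $\mathcal G$.

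### 3.2 Estimation

Write $B_R(Y)=Y-WYR$. The matrix of this linear map is $\mathrm{Id}-R^\top\otimes W$. Put $q=1/(D^2+1)$ and $p=q(1-q)^{D^2}$, so that $p\ge1/(4D^2)$. Let $d_i\le D^2$ be the number of other sites within distance $2$ of $i$.

**Algorithm 1.** The inputs are an order $m$ and a number of repetitions $J\ge1$.

1. Mark the sites independently with probability $q$. If $i$ is marked and no other site within distance $2$ is marked, put $i$ in a set $I$, independently with probability $(1-q)^{D^2-d_i}$.
2. Let $\Pi_I$ be the orthogonal projection of $\mathbb R^I$ onto the columns of the matrix $(\widetilde S^m(X_i))_{i\in I}$. Let $M_I=\mathrm{Id}-\Pi_I$, extended by zeros to an $n\times n$ matrix.
3. Repeat steps 1 and 2 independently $J$ times, and set $\mathbf M=(Jnp)^{-1}\sum_{s=1}^JM_{I_s}$.
4. Return a minimizer $\widehat R$ over $\mathcal R$ of
$$\ell(R)=\frac12\log\det\big(B_R(Y)^\top\mathbf M\,B_R(Y)\big)-\frac1n\log|\det B_R|,$$
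with the convention $\log0=-\infty$.

Each site belongs to $I$ with probability $p$, and distinct members of $I$ are at distance at least $3$.

*Remark 1.* The criterion is the concentrated Gaussian quasi-likelihood of Ord (1975) and Lee (2004), except that the regressions are run on separated sets of sites. The use of such sets recalls the coding method of Besag (1974). No Ridge penalty is needed.

### 3.3 Theoretical guarantees

Fix $K\ge3Q^2$. In addition to $(\mathcal H_D)$, we assume $(\mathcal H_K)$:

i. $f$ is measurable and $\sup_x\|f(x)\|\le K$.

ii. $\mathbb E\|\varepsilon_i\|^4\le K$ and $\Sigma\succeq K^{-1}\mathrm{Id}$.

iii. $B_R$ is invertible for all $R\in\mathcal R$, and the absolute row and column sums of $W$ and $B_R^{-1}$ are at most $K$.

iv. For the inner product $n^{-1}\operatorname{tr}(A^\top B)$, the Gram matrix of $\mathrm{Id},W,W^\top,W^\top W$ has smallest eigenvalue at least $1/K$. When $Q=1$, the list $\mathrm{Id},W+W^\top,W^\top W$ may be used instead.

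Conditions iii and iv are stability and identification conditions of the kind used by Lee (2004) and Yang and Lee (2017). We need identification through covariances because $f$ may vanish. Nothing is assumed about the moments or the conditioning of the signature coefficients.

**Theorem 1.** *Assume $(\mathcal H_D)$ and $(\mathcal H_K)$. For each $\alpha\in(0,1)$ there are $c,C>0$, depending only on $(\alpha,K,Q)$, such that for all $J\ge1$ and all $m$ with $D^6k\le cn$,*

$$\mathbb P\Big(\|\widehat R-R^*\|>C\big(D^3n^{-1/2}+\tau_m\big)\Big)\le\alpha .$$

The probability includes the randomization in Algorithm 1. The proof is in Appendix A.

We next show that this bound is essentially optimal. Fix $P,Q,K,D$, a number $\theta\in(0,1)$, and a set $\mathcal R$ containing a neighbourhood of $0$. For each $n$, fix $W$ satisfying iii and iv and a graph $\mathcal G$ with degrees at most $D$, subject to:

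**$(\mathcal H_W)$** The rows of $W$ have equal Euclidean norms, and distinct sites $i,j$ are adjacent in $\mathcal G$ whenever $W_{ij}$, $W_{ji}$ or $(WW^\top)_{ij}$ is nonzero.

Nearest-neighbour weights have equal row norms. Let $\mathcal P_n(\theta)$ be the class of all models (1) that satisfy $(\mathcal H_D)$, $(\mathcal H_K)$ and $\tau_r\le\theta^r$ for every $r\ge0$. For a class $\mathcal P$, define the minimax radius

$$\mathfrak r(\mathcal P)=\inf\Big\{x>0:\ \inf_{\widetilde R}\sup_{\mathcal P}\mathbb P(\|\widetilde R-R^*\|>x)\le\tfrac14\Big\},$$

where $\widetilde R$ ranges over all estimators, randomized or not.

**Theorem 2.** *In this setting, let $a=\log(1/\theta)/\log P$. There are $c,C>0$ such that the following hold for all large $n$.*

*(a) If $P\theta^2\le1$, then*
$$cn^{-1/2}\le\mathfrak r(\mathcal P_n(\theta))\le Cn^{-1/2}.$$

*(b) If $P\theta^2>1$, so that $a<1/2$, then*
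$$cn^{-a}(\log n)^{-3/2}\le\mathfrak r(\mathcal P_n(\theta))\le Cn^{-a}.$$

*(c) If $P\theta^2>1$, there is a law $\mu_n$ such that the subclass of $\mathcal P_n(\theta)$ with $\mu=\mu_n$ has minimax radius at least*
$$cn^{-2a/(1+2a)}(\log n)^{-3/2}.$$

*Algorithm 1 attains the upper bounds with the largest $m$ allowed in Theorem 1, a choice that does not depend on $\theta$. The lower bounds hold already for Gaussian errors and paths of length at most $2$.*

The exponent in (c) is smaller than $1/2$. Knowing the law of a single curve therefore does not move the threshold. The proof is in Appendix B.

For the last result, put $U=F+\varepsilon$. Solving (1) gives $(WY)_i=\sum_jU_jG_{ij}$, where the $Q\times Q$ matrices $G_{ij}$ depend only on $W$ and $R^*$. Define

$$\bar G=\frac1n\sum_iG_{ii},\qquad A_{ij}=G_{ij}-\mathbb 1_{i=j}\,\bar G,\qquad Z_i=\sum_jU_jA_{ij},$$

$$g=\frac1n\sum_i\sum_{j\ne i}(T_{ij}f)A_{ij},\qquad Z_i^\sharp=Z_i-g(X_i).$$

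Let $\mathcal F_n$ be the symmetric $Q^2\times Q^2$ matrix of the quadratic form

$$\mathcal F_n[h]=\frac1n\sum_i\mathbb E\big[Z_i^\sharp h\Sigma^{-1}h^\top Z_i^{\sharp\top}\big]+\frac1n\sum_{i,j}\operatorname{tr}(A_{ij}hA_{ji}h),\qquad h\in\mathbb R^{Q\times Q}.$$

**Theorem 3.** *Assume $(\mathcal H_D)$ and $(\mathcal H_K)$ with fixed constants. Suppose that $\mu,f,\Sigma,\mathcal R,R^*$ do not depend on $n$, that $R^*$ is interior to $\mathcal R$, and that the errors are Gaussian. Choose $m=m_n$ and $J=J_n$ so that*

$$k=o(n),\qquad \tau_m=O(n^{-1/2}),\qquad \|f-\pi_mf\|_{L^2(\mu)}\to0,\qquad J\to\infty .$$

*Then the eigenvalues of $\mathcal F_n$ are bounded away from $0$ and $\infty$, and*

$$\sqrt n\,\mathcal F_n^{1/2}\operatorname{vec}(\widehat R-R^*)\ \xrightarrow{d}\ \mathcal N(0,\mathrm{Id}).$$

*Moreover, $\mathcal F_n$ is the information of a locally asymptotically normal submodel, so no regular estimator has a smaller asymptotic covariance.*

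The proof is in Appendix C.

*Remark 2.* If $\tau_m\le\theta^m$ and $P\theta^2<1$, the first two conditions hold for the largest $m$ with $k\le n/\log n$. The third holds for every bounded measurable $f$ when the paths have bounded length. Indeed, the signature functionals then form an algebra of bounded functions that generates the Borel $\sigma$-field, so they are dense in $L^2(\mu)$.

## 4 An example: Gaussian curves

Let $(L_r)_{r\ge0}$ be the orthonormal Legendre polynomials on $[0,1]$, and let $(\lambda_r)$ be positive and square summable. For each channel $\nu<P$, let

$$\frac{d}{dt}X_i^{(\nu)}(t)=\sum_{r\ge0}\lambda_r\,\zeta_{i,\nu,r}\,L_r(t).$$

The fields $(\zeta_{i,\nu,r})_{i\le n}$ are independent over $(\nu,r)$ and centred Gaussian with unit variances. Their correlations vanish between non-adjacent sites and are at most $\theta^{r+1}$ in absolute value between adjacent ones. Thus neighbours share their slow movements more than their fast ones.

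Since $\int t^r\,dX^{(\nu)}=r!\,S^{(P,\dots,P,\nu)}(X)$, the score $\zeta_{i,\nu,r}$ is a functional of order $r+1$. By (S1), a product of Hermite polynomials of degrees $\kappa_{\nu,r}$ in these scores is a functional of order $w=\sum\kappa_{\nu,r}(r+1)$. These products form an orthogonal basis of $L^2(\mu)$. By Mehler's formula they are eigenfunctions of $T_{ij}$, with eigenvalues at most $\theta^w$ in absolute value. Hence $\tau_m\le\theta^{m+1}$, and $\bigcup_mV_m$ is dense.

For a single time-augmented curve ($P=2$), the covariate conditions of Theorem 3 therefore hold whenever $\theta<2^{-1/2}$. They hold for every bounded $f$, for instance the indicator that the curve exceeds a regulatory limit.

## 5 Discussion

When the target is $R^*$, there is no need to postulate or select a true truncation order. The signature has to absorb the dependence between neighbouring curves. What it misses of $f$ is then almost uncorrelated across sites and acts as additional noise. The threshold has a simple reading: each new level multiplies the number of coefficients by $P$ and the bound on the squared bias by $\theta^2$. Theorem 2 shows that no other method avoids this balance in the worst case.

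The results have the following limits.

- The lower bounds compare $R^*=0$ with a small nonzero matrix. They apply to uniform estimation and to testing for spatial effects, and they do not exclude faster rates at particular nonzero matrices.
- A factor $(\log n)^{3/2}$ separates the bounds in Theorem 2(b). We do not prove an upper bound matching (c).
- Theorem 1 allows $D$ to grow with $n$, but it does not cover dependence of infinite range.
- For $Q\ge2$, condition iv excludes symmetric weights.
- In Section 4, a correlation that is nonzero and constant in $r$ gives a separable covariance, and then $\tau_m$ does not tend to zero.

The constants have not been optimized, and the finite-sample behaviour of Algorithm 1 remains to be studied.

## Appendix A. Proof of Theorem 1

Constants $c,C$ depend only on $(K,Q)$ and on any subscript shown. In matrix inequalities a scalar $x$ stands for $x\,\mathrm{Id}$. A subscript $I$ restricts a matrix to the rows in $I$, and empty sets contribute zero. We put $\xi_i=(X_i,\varepsilon_i)$ and $\delta=D^3/\sqrt n$.

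By condition iii, the matrix $(\|A_{ij}\|)$ has row and column sums at most $C$. By construction, $\sum_iA_{ii}=0$.

For $R\in\mathcal R$, write $\Delta=R^*-R$ and $E=\mathrm{Id}+\bar G\Delta$. Since $WY=U\bar G+Z$, we have $B_R(Y)=UE+Z\Delta$. With

$$H_0=U^\top\mathbf MU,\qquad H_1=U^\top\mathbf MZ,\qquad H_2=Z^\top\mathbf MZ,$$

this gives

$$B_R(Y)^\top\mathbf MB_R(Y)=E^\top H_0E+E^\top H_1\Delta+\Delta^\top H_1^\top E+\Delta^\top H_2\Delta.\tag{2}$$

For a symmetric $Q\times Q$ matrix $H$, define

$$\mathcal A(H)=\frac1n\sum_{i,j}A_{ij}^\top HA_{ij},\qquad \Gamma(R,H)=E^\top HE+\Delta^\top\mathcal A(H)\Delta.$$

The map $\mathcal A$ is linear, bounded and order preserving. We will show that $H_1$ is small and that $H_2$ is almost bounded below by $\mathcal A(H_0)$. The criterion can then be compared with that of a model without covariates whose noise covariance is $H_0$.

**Lemma 1.** *If $B^{-1}\preceq H\preceq B$, then for all $R\in\mathcal R$ we have $c_B\preceq\Gamma(R,H)\preceq C_B$ and*

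$$\frac12\log\frac{\det\Gamma(R,H)}{\det H}-\frac1n\log\frac{|\det B_R|}{|\det B_{R^*}|}\ \ge\ c_B\|\Delta\|^2.$$

*Proof.* Let $\mathbb Q_{R,H}$ be the law under which $B_R(Y)$ has i.i.d. $\mathcal N(0,H)$ rows. Because $\sum_iA_{ii}=0$, the mean of $n^{-1}B_R(Y)^\top B_R(Y)$ under $\mathbb Q_{R^*,H}$ is $\Gamma=\Gamma(R,H)$. The bounds on $\Gamma$ follow, since $B_RB_{R^*}^{-1}$ and its inverse have bounded operator norms. It also follows that the left-hand side equals $n^{-1}\mathrm{KL}(\mathbb Q_{R^*,H}\,\|\,\mathbb Q_{R,\Gamma})$.

For centred Gaussian laws with spectra bounded above and below, the divergence is at least a constant times the squared Frobenius distance between the precision matrices. With $\Omega=\Gamma^{-1}$, the precision matrix of $\mathbb Q_{R,\Gamma}$ is

$$\Omega\otimes\mathrm{Id}-\Omega R^\top\otimes W-R\Omega\otimes W^\top+R\Omega R^\top\otimes W^\top W.$$

By condition iv, the squared distance is at least $(n/K)\big(\|\Omega-H^{-1}\|^2+\|R\Omega-R^*H^{-1}\|^2\big)$. We conclude with the identity

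$$(R-R^*)H^{-1}=(R\Omega-R^*H^{-1})-R(\Omega-H^{-1}).\qquad\square$$

Call a field $z_i=\sum_j\psi_{ij}(\xi_j)$ *$B$-summable* if the matrix of the $L^4$ norms of the $\psi_{ij}(\xi_j)$ has row and column sums at most $B$.

**Lemma 2.** *(a) For deterministic elements $x_i$ of the unit ball of a Hilbert space,*

$$\mathbb E\Big\|\frac1{np}\sum_{i\in I}x_i-\frac1n\sum_{i}x_i\Big\|^2\le C\delta^2.$$

*(b) For $B$-summable fields $z$ and $z'$,*

$$\mathbb E\Big\|\frac1{np}z_I^\top z'_I-\frac1n\mathbb E[z^\top z']\Big\|\le C_B\,\delta.$$

*Also, for fixed $I$, each entry of $\sum_{i\in I}z_i$ and of $z_I^\top z'_I$ has variance at most $C_BD|I|$.*

*Proof.* (a) The events $\{i\in I\}$ and $\{j\in I\}$ are independent when $i$ and $j$ are at distance more than $4$. Otherwise their covariance is at most $p$ in absolute value. The left-hand side is thus at most $CD^4/(np)\le C\delta^2$.

(b) Expand $z_i^\top z'_i$ into terms indexed by pairs $(j,l)$. Terms with pairs $(j,l)$ and $(j',l')$ are independent unless $j'$ or $l'$ is within distance $1$ of $j$ or $l$. By summability, for each $i$ the covariances with $z_{i'}^\top z'_{i'}$ sum over $i'$ to at most $C_BD$ in absolute value. The same count applies to $z_i$ itself. This proves the variance bounds. Part (a) handles the conditional mean given $I$. $\square$

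The next lemma allows the number of regressors to be proportional to $n$ with no condition on the design. For a fixed realization $I$ with $N=|I|\ge1$ and a function $\varphi$ bounded by $B$, let

$$z_i=\sum_j(\varphi(X_j)+\varepsilon_j)A_{ij},\qquad \bar A_I=\frac1N\sum_{i\in I}A_{ii},\qquad g_I^\varphi=\frac1N\sum_{i\in I}\sum_{j\ne i}(T_{ij}\varphi)A_{ij}.$$

The average of the regression functions of $z_i$ on $\xi_i$ is

$$\bar z(x,\epsilon):=\frac1N\sum_{i\in I}\mathbb E[z_i\mid\xi_i=(x,\epsilon)]=(\varphi(x)+\epsilon)\bar A_I+g_I^\varphi(x).\tag{3}$$

Put $y_i=z_i-\bar z(\xi_i)$ for $i\in I$.

**Lemma 3.** *Let $(e_i)_{i\in I}$ be real random variables that are functions of $\xi_I$ and of independent auxiliary randomness. Suppose that the pairs $(\xi_i,e_i)$ are exchangeable and that $\sum_ie_i=0$. With $v=\max_{i,l\in I}\mathbb E[e_i^2(1+\|\varepsilon_l\|)^2]$,*

$$\mathbb E\Big\|\sum_{i\in I}e_iy_i\Big\|^2\le C_BD^3Nv.\tag{4}$$

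*Moreover,*

$$\mathbb E\Big\|\sum_{i\in I}y_i\Big\|^2\le C_BDN,\qquad \mathbb E\|\Pi_Iy\|^2\le C_BD^3k.\tag{5}$$

*Proof.* Write $u_j=\varphi(X_j)+\varepsilon_j$. The $\xi_i$, $i\in I$, are i.i.d. Each site $j$ is within distance $1$ of at most one $l\in I$. By $(\mathcal H_D)$, $\mathbb E[u_j\mid\xi_I]$ equals $\mathbb E[u_j\mid\xi_l]$ if there is such an $l$, and $\mathbb Eu_j$ otherwise. Therefore

$$y_i=\big(z_i-\mathbb E[z_i\mid\xi_I]\big)+h_i(\xi_i)+\sum_{l\in I\setminus\{i\}}h_{il}(\xi_l),$$

where $h_i=\mathbb E[z_i\mid\xi_i=\cdot\,]-\bar z$ and $h_{il}(\xi_l)=\mathbb E[z_i\mid\xi_l]-\mathbb Ez_i$.

***Step 1: the conditionally centred part.*** Given $\xi_I$, the $u_j$ have bounded variances. If $j$ and $j'$ are at distance at least $4$, attach to each its nearby member of $I$, if any. The two resulting groups and the rest of $I$ are pairwise non-adjacent, so $u_j$ and $u_{j'}$ are conditionally independent. The conditional covariance matrix of $(u_j)$ thus has operator norm at most $C_BD^3$. Since $\sum_j\|\sum_ie_iA_{ij}\|^2\le C\sum_ie_i^2$, this part contributes at most $C_BD^3Nv$.

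***Step 2: the own-site part.*** We have $\sum_ih_i\equiv0$ and $\|h_i(\xi_l)\|\le C_B(1+\|\varepsilon_l\|)$. If $N=1$ there is nothing to prove. Otherwise label two members of $I$ as $1$ and $2$. As in the variance computation of Hoeffding (1951), exchangeability gives

$$\mathbb E\Big\|\sum_ie_ih_i(\xi_i)\Big\|^2=\sum_i\mathbb E\big[e_1^2\|h_i(\xi_1)\|^2\big]-\sum_i\mathbb E\big[e_1e_2\langle h_i(\xi_1),h_i(\xi_2)\rangle\big]\le C_BNv.$$

***Step 3: the cross-site part.*** Let $a_{il}$ be $C_B$ times the sum of $\|A_{ij}\|$ over the sites $j$ within distance $1$ of $l$. Then $\|h_{il}(\xi_l)\|\le a_{il}(1+\|\varepsilon_l\|)$. The matrix $(a_{il})_{i,l\in I}$ has row sums at most $C_B$ and column sums at most $C_BD$. We must sum

$$\mathbb E\big[e_ie_{i'}\langle h_{il}(\xi_l),h_{i'l'}(\xi_{l'})\rangle\big]\qquad\text{over } i\ne l,\ i'\ne l'.$$

By Cauchy–Schwarz each term is at most $a_{il}a_{i'l'}v$ in absolute value. The terms with $i\in\{i',l'\}$ therefore total at most $C_BDNv$.

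In the other terms $i$ lies outside $O=\{l,i',l'\}$. By exchangeability, $e_i$ may be replaced inside the expectation by its average over $I\setminus O$, which equals $-\sum_{s\in O}e_s/(N-|O|)$. As $N-|O|\ge N/4$, such a term is at most $12a_{il}a_{i'l'}v/N$. These terms total at most $C_BNv$, and (4) follows.

***Step 4: proof of (5).*** The sum $\sum_iy_i$ is centred, so Lemma 2 gives the first bound. Let $\Pi_I^\circ=\Pi_I-\mathbf 1\mathbf 1^\top/N$. This is a projection, because the signature contains the constant. Apply (4) to $e=\Pi_I^\circ\omega$, with $\omega$ an independent standard Gaussian vector. Then $v\le Ck/N$, and the left-hand side of (4) equals $\mathbb E\|\Pi_I^\circ y\|^2$. Adding $N^{-1}\mathbb E\|\sum_iy_i\|^2$ gives the second bound. $\square$

**Proposition 1.** $\mathbb E\|H_1\|\le C(\delta+\tau_m)$.

*Proof.* By the triangle inequality we may take $J=1$. Condition on $I$ and take $\varphi=f$, so that $z=Z$. Since $M_I$ annihilates functionals of order $m$, (3) gives

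$$np\,H_1=(M_IU_I)^\top y+U_I^\top M_IU_I\bar A_I+(M_IU_I)^\top(g_I^f-\pi_mg_I^f)(X_I).\tag{6}$$

Each column of $M_IU_I$ satisfies the assumptions of Lemma 3 with $v\le C$. Indeed, $M_IF_I$ is independent of the errors, and its rows have second moments at most $K^2$ by exchangeability. The rows of $M_I\varepsilon_I$ have bounded fourth moments given the paths, because the rows of $M_I$ have norm at most $1$.

Also, $\|g_I^f-\pi_mg_I^f\|_{L^2(\mu)}\le C\tau_m$. The three terms of (6) thus have conditional mean norms at most

$$CD^{3/2}\sqrt N,\qquad C\Big\|\sum_{i\in I}A_{ii}\Big\|,\qquad CN\tau_m.$$

Now divide by $np$ and average over $I$, using $\mathbb EN=np$, $\sum_iA_{ii}=0$ and Lemma 2(a). $\square$

**Proposition 2.** *Suppose $k\delta^2\le1$. For each integer $t\ge1$ there is a random variable $\eta\ge0$ such that*

$$\Sigma-\eta\preceq H_0\preceq C+\eta,\qquad H_2\succeq\mathcal A(H_0)-\eta,$$

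$$\mathbb E\eta\le Ct^{-1/2}+C_t\big(\tau_m+\delta\sqrt k+\sqrt\delta\big).$$

*Proof.* The inequalities are preserved by averaging, so take $J=1$. Call a term *negligible* if its mean norm obeys the bound stated for $\mathbb E\eta$.

***Step 1: a bounded substitute for the residual.*** The function $f-\pi_mf$ may have heavy tails, so we replace it. For $j\ne l$, put

$$b_{jl}=n^{-1}+\|A_{jl}\|+\sum_i\|A_{ij}\|\,\|A_{il}\|,\qquad b=\sum_{j\ne l}b_{jl}\le Cn.$$

In $L^2(\mu)$ the adjoint of $T_{jl}$ is $T_{lj}$. Hence $\mathcal K=b^{-1}\sum_{j\ne l}b_{jl}T_{lj}T_{jl}$ is self-adjoint with spectrum in $[0,1]$, and it contracts the supremum norm.

Let $u=(\mathrm{Id}-\mathcal K)^tf$, the residual after $t$ steps of a Landweber iteration. Then $\|u\|_\infty\le2^tK$ and $\|u\|_{L^2}\le K$. The inequalities $x(1-x)^{2t}\le1/(2t)$ and $(1-x)^t\ge(1-x)^{2t}$ on $[0,1]$ give

$$\sum_{j\ne l}b_{jl}\|T_{jl}u\|_{L^2}^2\le\frac{Cn}t,\qquad \int f^\top u\,d\mu\succeq\int u^\top u\,d\mu.\tag{7}$$

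Finally, $f-u=\mathcal K\psi$ with $\psi=\sum_{s<t}(\mathrm{Id}-\mathcal K)^sf$ bounded by $2^tK$. By Definition 2, the function $\chi=(f-u)-\pi_m(f-u)$ satisfies $\|\chi\|_{L^2}\le C_t\tau_m$.

Put $\widetilde U_j=u(X_j)+\varepsilon_j$, $\widetilde Z_i=\sum_j\widetilde U_jA_{ij}$ and $\widetilde\Sigma=\Sigma+\int u^\top u\,d\mu\preceq C$.

***Step 2: bounds on $H_0$.*** We have $M_IU_I=M_I(\widetilde U_I+\chi(X_I))$ and $M_I\preceq\mathrm{Id}$. By Lemma 2(b), $H_0\preceq\widetilde\Sigma$ up to a negligible term. In the other direction,

$$np\,H_0\succeq\varepsilon_I^\top\varepsilon_I-\varepsilon_I^\top\Pi_I\varepsilon_I+F_I^\top M_I\varepsilon_I+\varepsilon_I^\top M_IF_I.$$

Given $I$, the last three terms have mean norm at most $C(k+\sqrt N)$. So $H_0\succeq\Sigma$ up to a negligible term.

***Step 3: $\widetilde Z$ is almost orthogonal to the signatures.*** Apply (3) and (5) with $\varphi=u$:

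$$\mathbb E\big[\|\Pi_I\widetilde Z_I\|^2\mid I\big]\le C_tD^3k+CN\|\bar A_I\|^2+CN\|g_I^u\|_{L^2}^2.$$

Here $N\|\bar A_I\|^2\le C\|\sum_{i\in I}A_{ii}\|$. By convexity, $N\|g_I^u\|_{L^2}^2\le C\sum_{i\in I}\sum_{j\ne i}b_{ij}\|T_{ij}u\|_{L^2}^2$. Averaging over $I$ with Lemma 2(a) and (7) yields

$$(np)^{-1}\mathbb E\|\Pi_I\widetilde Z_I\|^2\le C_tk\delta^2+C\delta+C/t.\tag{8}$$

***Step 4: lower bound on $H_2$.*** Expanding $(Z_I-\widetilde Z_I)^\top M_I(Z_I-\widetilde Z_I)\succeq0$ gives

$$np\,H_2\succeq Z_I^\top\widetilde Z_I+\widetilde Z_I^\top Z_I-\widetilde Z_I^\top\widetilde Z_I-2\|Z_I\|\,\|\Pi_I\widetilde Z_I\|.$$

After division by $np$, the last term is negligible by (8) and $\mathbb E\|Z_I\|^2\le Cnp$. By Lemma 2(b), the other terms may be replaced by their means. Now

$$\frac1n\mathbb E[Z^\top\widetilde Z]=\frac1n\sum_{i,j,l}A_{ij}^\top\,\mathbb E[U_j^\top\widetilde U_l]\,A_{il}.$$

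The terms with $j=l$ sum to $\mathcal A(\Sigma+\int f^\top u\,d\mu)$. For $j\ne l$ we have $\|\mathbb E[U_j^\top\widetilde U_l]\|\le K\|T_{jl}u\|_{L^2}$. By (7) and Cauchy–Schwarz, these terms total at most $Ct^{-1/2}$. In the same way, $n^{-1}\mathbb E[\widetilde Z^\top\widetilde Z]$ is within $Ct^{-1/2}$ of $\mathcal A(\widetilde\Sigma)$.

By the second part of (7), $H_2\succeq\mathcal A(\widetilde\Sigma)$ up to a negligible term. Step 2 and the monotonicity of $\mathcal A$ finish the proof. $\square$

**Proof of Theorem 1.** Suppose that $\eta$ and $\|H_1\|$ are at most a small constant $\eta_0=\eta_0(K,Q)$. By Proposition 2, Lemma 1 applies to $H=H_0$. By (2),

$$B_R(Y)^\top\mathbf MB_R(Y)\succeq\Gamma(R,H_0)-C\big(\|H_1\|\|\Delta\|+\eta\|\Delta\|^2\big).$$

Since $\|\Delta\|\le2Q$, the subtracted term is less than half the smallest eigenvalue of $\Gamma(R,H_0)$ when $\eta_0$ is small. Taking log-determinants and using Lemma 1, we obtain for all $R\in\mathcal R$

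$$\ell(R)-\ell(R^*)\ge(c-C\eta_0)\|\Delta\|^2-C\|H_1\|\|\Delta\|.$$

For small $\eta_0$ this forces $\|\widehat R-R^*\|\le C\|H_1\|$.

Choose $t$, and then $c_1>0$, so that $\mathbb E\eta\le\alpha\eta_0/2$ whenever $k\delta^2\le c_1$ and $\tau_m\le c_1$. By Markov's inequality and Proposition 1, with probability at least $1-\alpha$ we have both $\eta\le\eta_0$ and $\|H_1\|\le2C(\delta+\tau_m)/\alpha$. The latter bound is at most $\eta_0$ after decreasing $c_1$.

Since $k\delta^2=D^6k/n$, this proves the theorem when $\tau_m\le c_1$. When $\tau_m>c_1$, it follows from $\|\widehat R-R^*\|\le2Q$. $\square$

## Appendix B. Proof of Theorem 2

For the lower bounds we hide one spatially correlated variable among the many coordinates of order $m$. Its correlations are chosen to cancel those created by the autoregression.

**Lemma 4.** *Let $m\ge4$, $L=\lceil P^m/(2m)\rceil$ and $b>0$. There are functionals $\lambda=(\lambda_1,\dots,\lambda_L)$ of order $m$, and a measurable map $x$ from $\mathbb R^L$ to time-augmented paths of length at most $2$, with the following properties.*

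- *If $\|z\|\le b$, then $\lambda(x(z))=z$ and $S^{(1)}(x(z))=0$.*
- *If $\|z\|>b$, then $x(z)$ is the path $t\mapsto(t,0,\dots,0,t)$, for which $S^{(1)}=1$.*

*Proof.* Parametrize paths with $s$ linear pieces by their increments. The conditions $S^{(1)}=0$ and $S^{(P)}=1$ define an affine space $\mathcal E_s$. Let $\Phi_s:\mathcal E_s\to\mathbb R^L$ be the polynomial map given by $L$ log-signature coordinates of degree $m$.

By (S2), the images of the $\Phi_s$ cover $\mathbb R^L$, so one of them has positive measure. By Sard's theorem this $\Phi_s$ has rank $L$ somewhere. Being polynomial, it has rank $L$ on a dense open set. In particular it has rank $L$ at some path of length less than $2$ whose increments all have positive last coordinate. Such paths become time-augmented after reparametrization, which does not change the signature.

The implicit function theorem gives a continuous right inverse of $\Phi_s$ on a small ball, with values among such paths. Rescaling this ball affinely onto $\{\|z\|\le b\}$ defines $x$ and $\lambda$. $\square$

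**The two hypotheses.** Let $n$ be large, $v=1/(4\log n)$, $0<\sigma\le\theta^m$ and $\rho_1=v\sigma/(3K^2)$. For $\rho\in\{0,\rho_1\}$, let $R_\rho=\operatorname{diag}(\rho,0,\dots,0)$. Let $\Psi_\rho$ be the $n\times n$ matrix with unit diagonal whose off-diagonal entries are those of

$$v^{-1}\big(\rho^2WW^\top-\rho W-\rho W^\top\big).$$

The absolute off-diagonal row sums of $\Psi_\rho$ are at most $\sigma<1$, so it is a correlation matrix.

Draw independently:

- a field $\zeta\sim\mathcal N(0,\Psi_\rho)$;
- i.i.d. standard Gaussian rows $\omega_i\in\mathbb R^{L-1}$, forming a matrix $\omega$;
- errors with independent centred Gaussian coordinates, the first of variance $1-v+\rho^2(WW^\top)_{ii}$ and the others of variance $1$.

By $(\mathcal H_W)$, the error law does not depend on $i$. For an invertible $L\times L$ matrix $\Lambda$, put

$$z_i=(\zeta_i,\omega_i)\Lambda,\qquad X_i=x(z_i).$$

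If $\|z_i\|\le b$, let the first coordinate of $f(X_i)$ be $\sqrt v\,\zeta_i$ clipped to $[-1,1]$. All other values of $f$ are zero. By Lemma 4, this defines a function of $X_i$.

**Proposition 3.** *For large $n$, each of these models, with $R^*=R_\rho$, belongs to $\mathcal P_n(\theta)$.*

*Proof.* Conditions i and ii are clear, and $(\mathcal H_D)$ follows from $(\mathcal H_W)$. Fix $r\ge0$, $i\ne j$ and $\|\varphi\|_\infty\le1$, and put $d=\lfloor r/m\rfloor$.

Integrating out $\omega_j$ shows that $\mathbb E[\varphi(X_j)\mid z_i]=\mathbb E[\bar\varphi(\zeta_j)\mid\zeta_i]$ for some $|\bar\varphi|\le1$. By Mehler's formula, this is within $\sigma^{d+1}$ in $L^2$ of a polynomial $\wp(\zeta_i)$ of degree at most $d$. Conditioning on $X_i$ is a contraction, so $T_{ij}\varphi(X_i)$ is within $\sigma^{d+1}$ of $\mathbb E[\wp(\zeta_i)\mid X_i]$.

The latter is constant if $d=0$. Otherwise it is a polynomial of degree at most $d$ in $\lambda(X_i)$, plus a multiple of $S^{(1)}(X_i)$ that adjusts the value at the exceptional path. By (S1), it lies in $V_{dm}\subset V_r$. Hence $\tau_r\le\theta^{m(d+1)}\le\theta^r$. $\square$

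**Reduction to Gaussian experiments.** Call *ideal* the experiment in which we observe $(Y,z)$ and the first coordinate of $f(X_i)$ is replaced by $\sqrt v\,\zeta_i$. The paths are fixed functions of $z$. The ideal and actual responses differ with probability at most

$$2ne^{-1/(2v)}+n\,\mathbb P(\|z_1\|>b).$$

Once a prior on $\Lambda$ is fixed, we choose $b$ so large that the prior mean of this bound is at most $3/n$.

In the ideal experiment, the first column of $F+\varepsilon$ has covariance exactly $(\mathrm{Id}-\rho W)(\mathrm{Id}-\rho W)^\top$. Therefore **$Y$ has i.i.d. standard Gaussian entries under both hypotheses.**

It now suffices to find a prior on $\Lambda$ for which the two ideal mixtures are within $1/4$ in total variation. The actual mixtures are then within $1/3$ for large $n$. By Le Cam's argument, any estimator has error at least $\rho_1/2$ with probability at least $1/3$ under one of the mixtures, so

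$$\mathfrak r\ge\rho_1/2\ge c\,\sigma/\log n.\tag{9}$$

**Proof of Theorem 2.**

***Step 1: upper bounds.*** Apply Theorem 1 with $\alpha=1/4$ and the largest admissible $m$. Then $P^m\ge cn$, so $\tau_m\le P^{-am}\le Cn^{-a}$. Finally, $a\ge1/2$ if and only if $P\theta^2\le1$.

***Step 2: lower bound in (a).*** Take $f=0$, one deterministic path, and standard Gaussian errors. The divergence between the laws with $R^*=0$ and $R^*=R_\rho$ is

$$-\log\det(\mathrm{Id}-\rho W)+\tfrac12\rho^2\|W\|^2\le Cn\rho^2$$

for small $\rho$, because $\operatorname{tr}W=0$. Take $\rho=cn^{-1/2}$ and use Pinsker's inequality.

***Step 3: lower bound in (b).*** We use an unknown covariance to hide the regression function, as Verzelen and Gassiat (2018) and Kong and Valiant (2018) do for the estimation of explained variance. Let $m$ be the smallest order with $L\ge n+1$, and let $\sigma=\theta^m$. Then $P^m\le Cn\log n$, so $\sigma\ge c(n\log n)^{-a}$. For $\kappa>0$, define $\Lambda$ and its prior by

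$$z_i=(\kappa\zeta_i+\omega_i\gamma,\ \omega_i),\qquad \gamma\sim\mathcal N(0,\mathrm{Id}_{L-1}).$$

Given $(Y,\zeta,\omega)$, the first column of $z$ has law $\mathcal N(\kappa\zeta,\omega\omega^\top)$. The matrix $\omega\omega^\top$ is almost surely invertible, because $L-1\ge n$. By dominated convergence, as $\kappa\to0$ each mixture converges in total variation to the law obtained with $\kappa=0$.

Under that law $Y$ is standard Gaussian and independent of $z$, and neither marginal depends on $\rho$. A small $\kappa$ thus brings the mixtures within $1/4$. Since $a<1/2$, (9) gives the claim.

***Step 4: lower bound in (c).*** Let $m$ be the smallest order with $P^m\ge n^{2/(1+2a)}$, and let $\sigma=c_0\theta^m/\sqrt{\log n}$. Since $a<1/2$, we have $L\ge4n$ for large $n$. Also $\sigma n/\sqrt L\le Cc_0$.

Let $\Lambda$ be uniform on the orthogonal group. Each $z_i$ is then standard Gaussian for every $\Lambda$ and $\rho$, so all these models have the same marginal $\mu_n$. Under the prior, the law of $z$ given $(Y,\zeta,\omega)$ depends only on $\mathsf W+\zeta\zeta^\top$. Here $\mathsf W=\omega\omega^\top$ is a Wishart matrix independent of $(Y,\zeta)$.

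The density $\phi$ of $\mathsf W$ is proportional to $\det(\mathsf W)^{(L-n-2)/2}e^{-\operatorname{tr}\mathsf W/2}$. Extended by zero, it is continuously differentiable on the symmetric matrices. For a symmetric matrix $\Theta=\sum_r\vartheta_ru_ru_r^\top$ with unit vectors $u_r$, integration along the shift gives

$$\mathrm{TV}(\mathsf W,\mathsf W+\Theta)\le\frac12\int|\partial_\Theta\phi|\le\frac14\sum_r|\vartheta_r|\ \mathbb E\big|(L-n-2)\,u_r^\top\mathsf W^{-1}u_r-1\big|.$$

Since $1/(u_r^\top\mathsf W^{-1}u_r)\sim\chi^2_{L-n}$, each expectation is at most $\sqrt{2/(L-n-4)}$. Consequently, for fixed vectors $\zeta$ and $\zeta'$,

$$\mathrm{TV}(\mathsf W+\zeta\zeta^\top,\ \mathsf W+\zeta'\zeta'^\top)\le CL^{-1/2}\|\zeta-\zeta'\|\,(\|\zeta\|+\|\zeta'\|).\tag{10}$$

It remains to couple the hypotheses. Let $Y^{(1)}$ be the first column of $Y$. Given $Y$, the field $\zeta$ has law

$$\mathcal N\big(N_\rho Y^{(1)},\ \Psi_\rho-N_\rho N_\rho^\top\big),\qquad N_\rho=\sqrt v\,\Psi_\rho(\mathrm{Id}-\rho W)^{-\top}.$$

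In operator norm, $N_\rho$ is within $C\sigma$ of $\sqrt v\,\mathrm{Id}$. The square root of the conditional covariance is within $C\sigma$ of $\sqrt{1-v}\,\mathrm{Id}$.

Use the same $Y$ and the same Gaussian innovation under both hypotheses. The two resulting fields satisfy $\mathbb E\|\zeta-\zeta'\|^2\le C\sigma^2n$. By (10), the mixtures are within $C\sigma n/\sqrt L\le Cc_0$. Taking $c_0$ small and applying (9) finishes the proof. $\square$

## Appendix C. Proof of Theorem 3

Constants may now depend on $D$. Put $\beta=\|f-\pi_mf\|_{L^2}=o(1)$ and

$$s_n(h)=n^{-1/2}\sum_iZ_i^\sharp h\Sigma^{-1}\varepsilon_i^\top.$$

**Proposition 4.** *Under the assumptions of Theorem 3,*

$$H_0=\Sigma+o_P(1),\qquad H_2=n^{-1}\mathbb E[Z^{\sharp\top}Z^\sharp]+o_P(1),\qquad H_1=n^{-1}\varepsilon^\top Z^\sharp+o_P(n^{-1/2}).$$

*Proof.* We bound the errors in $L^1$ for one set $I$, so that the bounds pass to the average over the $J$ sets. By Lemma 2(a), $\mathbb P(N<np/2)=O(1/n)$. Since $\bar A_I$ and $g_I^f$ are bounded, the same lemma gives

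$$\mathbb E\|\bar A_I\|^2+\mathbb E\|g_I^f-g\|_{L^2}^2=O(1/n).\tag{11}$$

Let $\bar\varepsilon$ be the mean of the errors over $I$. Then

$$M_IU_I=\varepsilon_I-\mathbf 1\bar\varepsilon+e',\qquad e'=M_IF_I-\Pi_I^\circ\varepsilon_I.$$

The columns of $e'$ satisfy the assumptions of Lemma 3 with $Nv\le C(N\beta^2+k)=o(n)$. In particular $\mathbb E\|M_IU_I-\varepsilon_I\|^2=o(n)$, which gives the claim on $H_0$.

Take $y$ and $\bar z$ as in (3), with $\varphi=f$. Then

$$M_IZ_I-Z_I^\sharp=-\Pi_Iy+M_I\bar z(\xi_I)-\big(\bar z(\xi_I)-g(X_I)\big).$$

By (5) and (11), its second moment is $O(k+n\tau_m^2+1)=o(n)$. Lemma 2(b) gives the claim on $H_2$.

Finally, (6) can be rewritten as

$$\begin{aligned}U_I^\top M_IZ_I-\varepsilon_I^\top Z_I^\sharp={}&-\bar\varepsilon^\top\mathbf 1^\top y+e'^\top y+(U_I^\top M_IU_I-\varepsilon_I^\top U_I)\bar A_I\\&+U_I^\top M_I(g_I^f-\pi_mg_I^f)(X_I)-\varepsilon_I^\top(g_I^f-g)(X_I).\end{aligned}$$

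We use Lemma 3, (11) and the independence of the errors from the paths. The five terms have mean norms of respective orders

$$1,\qquad \beta\sqrt n+\sqrt k,\qquad (n\beta^2+\sqrt n+k)/\sqrt n,\qquad n\beta\tau_m+\tau_m\sqrt n,\qquad 1.$$

All are $o(\sqrt n)$. Thus $H_1=n^{-1}\sum_iw_i\varepsilon_i^\top Z_i^\sharp+o_P(n^{-1/2})$, where $w_i=(Jp)^{-1}\sum_s\mathbb 1\{i\in I_s\}$.

The vector $w$ is independent of the data and has mean $\mathbf 1$. Its covariance matrix has operator norm at most $C/J$. Replacing each $w_i$ by $1$ therefore costs $O_P((nJ)^{-1/2})$. $\square$

**Proof of Theorem 3.**

***Step 1: expansion of the criterion.*** As $\Delta\to0$, uniformly in $n$,

$$\log\det E-\frac1n\log\frac{|\det B_R|}{|\det B_{R^*}|}=\frac1{2n}\sum_{i,j}\operatorname{tr}(A_{ij}\Delta A_{ji}\Delta)+O(\|\Delta\|^3).\tag{12}$$

Indeed, both linear terms equal $\operatorname{tr}(\bar G\Delta)$ and cancel. The quadratic terms combine as shown because $\sum_iA_{ii}=0$.

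Factor $E$ out of (2), and apply (12) and Proposition 4. Uniformly over bounded sets of $h$,

$$n\big[\ell(R^*+h/\sqrt n)-\ell(R^*)\big]=-s_n(h)+\tfrac12\mathcal F_n[h]+o_P(1).$$

Conditioning on the paths shows that $n^{-1}\mathbb E[Z^{\sharp\top}Z^\sharp]\succeq\mathcal A(\Sigma)$. Applying (12) in Lemma 1 with $H=\Sigma$ at the interior point $R^*$ therefore gives $\mathcal F_n[h]\ge c\|h\|^2$. The upper bound on $\mathcal F_n$ is immediate.

By Theorem 1, $\sqrt n(\widehat R-R^*)=O_P(1)$. Identify the linear form $s_n$ with a vector of $\mathbb R^{Q^2}$. It is $O_P(1)$ by Step 2 below, so

$$\sqrt n\operatorname{vec}(\widehat R-R^*)=\mathcal F_n^{-1}s_n+o_P(1).\tag{13}$$

***Step 2: asymptotic normality.*** Given the paths, $\sqrt n\,s_n(h)$ is a linear form in the Gaussian errors, with bounded coefficients, plus the quadratic form $\sum_{i,j}\varepsilon_jA_{ij}h\Sigma^{-1}\varepsilon_i^\top$. The latter has bounded operator norm and mean $\sum_i\operatorname{tr}(A_{ii}h)=0$.

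By the variance formula for Gaussian quadratic forms, the conditional variance of $s_n(h)$ has mean $\mathcal F_n[h]$. It concentrates around this mean by the variance bound of Lemma 2, whose proof applies to any set of sites. The conditional cumulant of $s_n(h)$ of order $r\ge3$ is $O(n^{1-r/2})$. Hence $\mathcal F_n^{-1/2}s_n$ is asymptotically standard Gaussian, and (13) gives the limit law.

***Step 3: efficiency.*** Keep the law of the paths fixed. With $E_h=\mathrm{Id}-\bar Gh/\sqrt n$, consider the submodel

$$R_h=R^*+h/\sqrt n,\qquad f_h=f-(f\bar G+g)h/\sqrt n,\qquad \Sigma_h=E_h^\top\Sigma E_h.$$

Its residual matrix is $B_{R_h}(Y)-f_h(X)=\varepsilon E_h-Z^\sharp h/\sqrt n$. By (12), its log-likelihood ratio against $h=0$ is

$$s_n(h)-\tfrac12\mathcal F_n[h]+o_P(1).$$

Along any subsequence on which $\mathcal F_n$ converges, this is local asymptotic normality. The convolution theorem (van der Vaart, 1998, Chapter 8) then gives the lower bound $\mathcal F_n^{-1}$ for regular estimators.

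Finally, $\sum_i\mathbb E[Z_i^\sharp\mid\xi_i=\cdot\,]\equiv0$. Hence $s_n$ is uncorrelated with every centred sum $\sum_i\psi(\xi_i)$, and in particular with the scores for $f$ and $\Sigma$. By (13) and Le Cam's third lemma, $\widehat R$ is itself regular under local perturbations of $(R^*,f,\Sigma)$. $\square$
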